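# Sharp Moment Exponents for Discrete L² Projection on Polynomial Spaces with Random Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study least-squares approximation from $m$ random points in a total degree or tensor product space of degree $w$ and dimension $n$, in a fixed number $d\ge2$ of variables. The points are drawn independently from a density on a box that is bounded above and away from zero. The condition number of the design matrix has finite moments only up to a critical order $\tau$, and the same order governs the error for continuous target functions. We prove that $\tau\sim(n/w)\,\Phi(m/n)$ as $m-n\to\infty$, uniformly in $w$, where $\Phi$ is the value of a variational problem over concave functions. For total degree spaces we compute $\Phi$ in every dimension. It has a phase transition, located at $m/n=8-4\sqrt3$ when $d=2$. For bivariate tensor product spaces, $\Phi(c)=\sqrt{8(c-1)}$ up to $c=9/8$ and $\Phi(c)=c-1/8$ beyond. The upper bound comes from explicit ill-conditioned samples, and the matching lower bound from the Ohsawa–Takegoshi extension theorem.

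**Keywords** Multivariate polynomial approximation · Discrete least squares · Random Vandermonde matrices · Condition number · Heavy tails

**Mathematics Subject Classification** 41A10 · 60B20 · 65F35 · 32U05

## 1 Introduction

Let $\phi$ be a function of $d$ random parameters. A common surrogate for $\phi$ in uncertainty quantification is its least-squares fit in an $n$-dimensional polynomial space, computed from $m$ noise-free evaluations at random points. Migliorati, Nobile, von Schwerin and Tempone [15] bounded the error of this fit in terms of a random stability constant $S$. In one variable, they controlled $S$ with high probability when $m$ is of order $n^2$, up to a logarithm.

Their experiments also cover the cheaper rule $m=cn$, for which they report means and standard deviations of the condition number and of the error. In one variable these statistics fluctuate strongly, even after 10,000 repetitions. In several variables they fluctuate much less, although $c$ is taken as small as $1.1$.

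The high-probability theory has since been extended to general spaces [7] and to downward closed polynomial spaces in any dimension [6]. The quadratic rule is essentially necessary in one variable [1, 20]. These results do not describe the exceptional samples on which stability fails, and those samples decide whether means and variances exist.

Among published results on this point, the closest is due to Mourtada [16]. He bounds the lower tail of a sample covariance matrix under a small-ball assumption. For polynomials of degree $w$, his theorem gives a number of finite moments proportional to $m/w$, but it requires $m$ to exceed a multiple of $nw$. Deterministic estimates for clustered nodes are given in [14]. The integrability of negative powers of a square Vandermonde determinant is studied in Kähler geometry under the name of Gibbs stability [3, 12].

The question addressed here is how far the dependence on the confidence level can be improved for a given sample size. More precisely, what is the supremum $\tau$ of the exponents $p$ for which $\Pr(\sqrt S>t)=O(t^{-p})$?

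For total degree and tensor product spaces in a fixed dimension $d\ge2$, we determine $\tau$ up to a factor $1+o(1)$ whenever $m-n\to\infty$. For total degree spaces, two kinds of samples compete. Below a critical ratio $m/n$, the exponent is attained asymptotically by a cluster around one point. Above it, the exponent is attained by samples close to a hyperplane. For tensor product spaces with a fixed ratio $m/n>1$, samples with several length scales do strictly better than the hyperplane construction.

The proof attaches a concave function to each ill-conditioned sample and estimates the probability of that function. It adapts several known ideas:

- The concave function is a discrete Chebyshev transform in the sense of Zaharjuta [21] and Witt Nyström [19].
- We lower polynomial degrees by $L^2$ extension, as in Demailly's approximation theorem [8], and compare with monomials through a degeneration, in the spirit of [4, 9].
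- Differentiation with respect to a generic parameter is borrowed from [11].
- The boundary integral in the limit problem resembles Donaldson's toric functional [10].

The paper is organized as follows. Section 2 defines $\tau$ and relates it to the error and the condition number. Section 3 states and proves the asymptotic formula. Section 4 evaluates it, and Sect. 5 draws conclusions.

## 2 Discrete L² Projection and Its Moment Exponent

Let $\Gamma\subset\mathbb R^d$ be a product of compact intervals, and let $Y_1,\dots,Y_m$ be independent with density $\rho$ on $\Gamma$.

**Assumption 1** There are constants such that $0<\rho_{\min}\le\rho\le\rho_{\max}<\infty$ on $\Gamma$.

An affine change of each variable preserves the spaces below, so we take $\Gamma=[-\frac12,\frac12]^d$.

### 2.1 Polynomial Spaces

Let $e_1,\dots,e_d$ be the unit vectors, $\mathbf 1=(1,\dots,1)$, and $\Sigma=\{x\in\mathbb R_+^d:|x|_1\le1\}$. We consider two polytopes, each with a marked vertex:

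$$\text{Total Degree (TD)}:\ P=\Sigma,\ x^*=e_d;\qquad \text{Tensor Product (TP)}:\ P=[0,1]^d,\ x^*=\mathbf 1 .$$

For an integer $w\ge1$, set
$$\Lambda=wP\cap\mathbb N_0^d,\qquad \mathbb P_\Lambda=\operatorname{span}\{y^\alpha:\alpha\in\Lambda\},\qquad n=\#\Lambda,\qquad\alpha^*=wx^*.$$
We assume $m\ge n$ and write $k=m-n$.

### 2.2 Moments of the Error and of the Condition Number

Let $\|v\|_{\mathbf Y}^2=\frac1m\sum_i v(Y_i)^2$, and let $\Pi\phi$ minimize $\|\phi-v\|_{\mathbf Y}$ over $\mathbb P_\Lambda$. Let $D$ be the design matrix in an $L^2_\rho$-orthonormal basis. Define

$$S=\sup_{v\in\mathbb P_\Lambda\setminus\{0\}}\frac{\|v\|^2_{L^2_\rho}}{\|v\|^2_{\mathbf Y}},\qquad \tau=\tau(m,\Lambda)=\sup\{p\ge0:\mathbb E\,S^{p/2}<\infty\}.$$

**Proposition 1** *If $0<p<\tau$, then $\mathbb E\operatorname{cond}(D)^p<\infty$, and $\mathbb E\|\phi-\Pi\phi\|_{L^2_\rho}^p<\infty$ for every $\phi\in C(\Gamma)$. If $p>\tau$, then the first expectation is infinite, and so is the second for some $\phi\in C(\Gamma)$.*

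*Proof* By [15, Propositions 1 and 4],
$$\|\phi-\Pi\phi\|_{L^2_\rho}\le(1+\sqrt S)\inf_{v\in\mathbb P_\Lambda}\|\phi-v\|_{L^\infty},\qquad \operatorname{cond}(D)^2=QS,$$
where $Q=\sup_v\|v\|_{\mathbf Y}^2/\|v\|^2_{L^2_\rho}$ lies between $1$ and a deterministic constant. Only the last assertion remains.

Suppose that $\mathbb E\|\Pi\phi\|^p_{L^2_\rho}$ is finite for all continuous $\phi$. By Fatou's lemma and Baire's theorem, it is bounded on the unit ball of $C(\Gamma)$. By Fatou's lemma again, the bound extends to functions equal to $\pm1$ on the cells of a grid.

Choose these signs at random. If the sample points lie in distinct cells, then with probability at least $2^{-m}$ the data match the signs of a left singular vector for the smallest singular value of $D$. In that case $\|\Pi\phi\|^2_{L^2_\rho}\ge S/m$. Refining the grid gives $\mathbb E S^{p/2}<\infty$. □

### 2.3 Algebraic Formulation

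For real or complex points $y_1,\dots,y_m$, let $W=(y_i^\alpha)_{i\le m,\,\alpha\in\Lambda}$. Let $\sigma$ be its smallest singular value, and let $\Delta_j$ be the largest modulus of its minors of order $j$. Every minor is a nonzero polynomial in the points.

The symbols $\lesssim$ and $\asymp$ hide constants that may depend on $d,w,m,\rho$ and on fixed auxiliary parameters. They never depend on the points or on the small quantities $\varepsilon,\eta,r$. The symbol $\lessapprox$ also hides a fixed power of $\log(1/\varepsilon)$. With this notation,
$$S^{-1/2}\asymp\sigma\asymp\Delta_n/\Delta_{n-1}.\tag{1}$$
We write $[f]$ for the largest modulus of a coefficient of a polynomial $f$, and $\mathbb D$ for the open unit disc.

**Lemma 1** *Let $f\neq0$ have complex coefficients and degree at most $N$ in each variable.*

*(i) On a fixed real box, $\int|f|^{-p}\le C[f]^{-p}$ for $0<p<1/N$, with $C$ independent of $f$.*

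*(ii) With all variables but the $q$th fixed, the set where $|\partial_qf|>|f|/r$ is covered by $N$ discs of radius $Nr$.*

*Proof* In one variable, (i) follows by factoring $f$ and applying Hölder's inequality. In general, integrate one variable at a time. For (ii), use $f'/f=\sum_j(z-z_j)^{-1}$, where the $z_j$ are the roots. □

**Lemma 2** *It holds that $\tau\ge(k+1)/w$.*

*Proof* Choose $n-1$ rows of $W$ that realize $\Delta_{n-1}$. Appending the row $(y^\alpha)_\alpha$ and taking the determinant gives a polynomial $v(y)$ that depends only on these rows. By (1), $|v(y_i)|/[v]\lesssim\sigma$ at each of the other $k+1$ points. Apply Lemma 1(i) to these points, and sum over the possible choices of rows. □

**Lemma 3** *If $\sigma^{-2p}$ is integrable over $(\mathbb D^d)^m$, then $\tau\ge p$.*

*Proof* By Hironaka's theorem [13], the ideals generated by the minors of orders $n$ and $n-1$ have a common log resolution defined over $\mathbb R$. This is a proper birational map from a smooth variety. Near each real point of that variety, there are real coordinates $t_j$ in which both ideals and the Jacobian are monomial.

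In these coordinates $\sigma\asymp\prod|t_j|^{N_j}$, and the Jacobian has modulus $\asymp\prod|t_j|^{A_j-1}$, for real and complex $t$ alike. Complex integrability of $\sigma^{-2p}$ and real integrability of $\sigma^{-p}$ both amount to $pN_j<A_j$ for all $j$. Finitely many such charts cover the real preimage of $\Gamma^m$. □

## 3 Asymptotic Analysis of the Moment Exponent

Let $\mathcal G(P)$ be the set of continuous concave functions $G:P\to[0,1]$ that are nondecreasing in each variable. For $c>1$, define
$$\theta(G)=\sup_{x\in P\setminus\{0\}}\frac{G(x)}{|x|_\infty},\qquad H(G)=\frac1{|P|}\int_P\sum_{q=1}^d\partial_qG\,dx,$$
$$F_c(G)=(c-1)\,\theta(G)+H(G),\qquad \Phi(c)=\inf\{F_c(G):G\in\mathcal G(P),\ G(x^*)=1\}.\tag{2}$$

The following theorem is our main result. We prove it in Sect. 3.5, once the necessary tools are in place.

**Theorem 1** *Fix $d\ge2$, consider the TD or TP spaces, and let Assumption 1 hold. Then*
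$$\tau(m,\Lambda)=(1+o(1))\,\frac nw\,\Phi\!\left(\frac mn\right)\qquad\text{as }m-n\to\infty,\tag{3}$$
*uniformly in $w\ge1$. If in addition $m-n=o(n)$, then for both families*
$$\tau(m,\Lambda)=(1+o(1))\,\frac{d^2}{(d!)^{1/d}}\left(\frac{m-n}{d-1}\right)^{1-1/d}.\tag{4}$$

### 3.1 Useful Results on Concave Functions

The condition $G(x^*)=1$ forces $\theta(G)\ge1$, and $G(x)=x_d$ has $F_c(G)=c$. Hence
$$c-1\le\Phi(c)\le c.\tag{5}$$
As an infimum of affine functions, $\Phi$ is concave, and therefore continuous on $(1,\infty)$. Integration along coordinate lines expresses $H(G)$ as a signed integral of $G$ over $\partial P$.

**Lemma 4** *Let $d\ge2$, $0<a\le1$, $c=1+(d-1)a^d$ and $G\in\mathcal G(\Sigma)$. Then*
$$F_c(G)\ge d^2a^{d-1}\frac1{|\Sigma|}\int_\Sigma G.\tag{6}$$
*If $G(e_d)=1$, then also*
$$F_c(G)\ge\min\{c,\ d^2a^{d-1}\}.\tag{7}$$

*Proof* We use the following *facet inequality*: the mean of a concave function over a simplex is at least the average of its means over the facets. Indeed, the value at the centroid is at least that average by Jensen's inequality. Concavity along rays then gives the claim, because the cones from the centroid over the facets have equal volume.

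Let $X$ be uniform on $\{x\in\mathbb R^d_+:|x|_1=1\}$, and let $X^{(q)}$ be $X$ with its $q$th coordinate set to zero. Then
$$H(G)=d\sum_q\mathbb E\big[G(X)-G(X^{(q)})\big].$$
The event $A_q=\{|X^{(q)}|_1<a\}$ has probability $a^{d-1}$. Given $A_q$, each nonzero coordinate of $X^{(q)}$ has mean $a/d$. By Jensen's inequality,
$$d\sum_q\mathbb E[G(X^{(q)});A_q]\le d^2a^{d-1}\,G\!\left(\frac{a(d-1)}{d^2}\mathbf 1\right)\le(c-1)\theta(G).$$
Consequently,
$$F_c(G)\ge d^2\,\mathbb EG(X)-d\sum_q\mathbb E[G(X^{(q)});A_q^c].\tag{8}$$

The direction $X^{(q)}/|X^{(q)}|_1$ is independent of $A_q$, and it is uniform on a facet of the simplex carrying $X$. By monotonicity and the facet inequality, the sum in (8) is at most $d(1-a^{d-1})\mathbb EG(X)$. Monotonicity also shows that $\mathbb EG(X)$ is at least the mean of $G$ over $\Sigma$. This proves (6).

For (7), let $Z$ be uniform on $\{z\in\mathbb R_+^{d-1}:|z|_1=1\}$, and put $\psi(t)=\mathbb EG((1-t)Z,t)$. Then $\psi$ is concave, $\psi(1)=1$ and $\mathbb EG(X)=\mathbb E\psi(X_d)$. The term $q=d$ of the sum in (8) is at most $(1-a^{d-1})\psi(0)$.

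The terms with $q<d$ add up to at most $(d-1)\mathbb E[\psi(X_d);A_1^c]$. For $d=2$ this is monotonicity. For $d\ge3$, condition on $(X_q,X_d)$, whose law does not depend on $q$. Scale the first $d-1$ coordinates of $X^{(q)}$ up until their sum is $1-X_d$, and apply the facet inequality to the simplex carrying $Z$. Thus
$$F_c(G)\ge d\,\mathbb E\psi(X_d)+d(d-1)\mathbb E[\psi(X_d);A_1]-d(1-a^{d-1})\psi(0).$$
Now insert $\psi(t)\ge\psi(0)+(1-\psi(0))t$, together with $\mathbb EX_d=1/d$ and $\mathbb E[X_d;A_1]=a^d/d$. The result is
$$F_c(G)\ge\psi(0)\,d^2a^{d-1}+(1-\psi(0))\,c.\qquad\square$$

### 3.2 Construction of Ill-Conditioned Samples

**Proposition 2** *Let $d\ge1$, and let $G$ be the minimum of finitely many affine functions with gradients in $\mathbb R_+^d$. Suppose that $G(x^*)=1$ and that $G(x)\le s\cdot x$ on $P$, where $s\in\mathbb R_+^d$. Let $s(\alpha)$ be the gradient of an affine piece active at $\alpha/w$. Then*
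$$\tau\le\frac Aw,\qquad A=(k+1)|s|_1+\sum_{\alpha\in\Lambda\setminus\{\alpha^*\}}|s(\alpha)|_1 .$$

*Proof* Let $0<r<1$ and $v_\beta=r^{-wG(\beta/w)}y^\beta$ for $\beta\in\Lambda$. Label $n-1$ sample points by the indices $\alpha\ne\alpha^*$, and place them at
$$y_\alpha=(r^{s_q(\alpha)}\xi_\alpha^q)_{q\le d},\qquad\xi_\alpha\in\Gamma.$$
By the choice of $s(\alpha)$, the number $\beta\cdot s(\alpha)-wG(\beta/w)$ is smallest at $\beta=\alpha$. After each row is rescaled, the matrix $(v_\beta(y_\alpha))$ therefore has entries $\xi_\alpha^\beta r^{e(\alpha,\beta)}$, with $e(\alpha,\beta)\ge0$ and $e(\alpha,\alpha)=0$.

The minor omitting the column $\alpha^*$ contains the monomial $\prod_\alpha\xi_\alpha^\alpha$ with coefficient $1$. By Lemma 1(i), its modulus is $\gtrsim1$ on a set of $\xi$ of measure $\gtrsim1$. On this set, Cramer's rule gives a polynomial
$$v=v_{\alpha^*}+\sum_{\beta\neq\alpha^*}c_\beta v_\beta,\qquad|c_\beta|\lesssim1,$$
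that vanishes at every $y_\alpha$. It satisfies $[v]\ge r^{-w}$.

Place the other $k+1$ points in the box $\{y\in\Gamma:|y^q|\le r^{s_q}\text{ for all }q\}$. There $|v_\beta|\le1$ for all $\beta$, so $|v|\lesssim1$. Hence $\sigma\lesssim r^w$ on an event of probability $\gtrsim r^A$. Let $r\to0$. □

### 3.3 The Profile of an Ill-Conditioned Sample

In Sects. 3.3 and 3.4, points and polynomials are complex. We fix an integer $b$ with $1\le b\le w$ and a number $\kappa>0$.

Put $\chi_q=(w+1)^d+(w+1)^{q-1}$. The map $\alpha\mapsto\chi\cdot\alpha$ orders $\Lambda$ totally. This order refines the total degree, and its largest element is $\alpha^*$. A polynomial is *monic with leading exponent $\beta$* if it equals $y^\beta$ plus a combination of monomials $y^\gamma$ with $\chi\cdot\gamma<\chi\cdot\beta$. Products of monic polynomials are monic.

Call $I\subset\{1,\dots,m\}$ *$r$-stable* if every minor $M$ of $W$ with rows in $I$ satisfies $|\partial M/\partial y_i^q|\le|M|/r$ for all $i$ and $q$.

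**Lemma 5** *Let the points be independent and uniform on $\mathbb D^d$, and let $0<\delta<1$. Outside an event of probability $\lesssim r^{2\delta k}$, there is an $r$-stable set $I$ with $\#I\ge m-\delta k$.*

*Proof* Start with all the points. As long as the current set is not stable, delete a point $i$ for which one of the inequalities fails. Fix a possible sequence of deleted points, minors and coordinates. By Lemma 1(ii), each failure has probability $\lesssim r^2$ given the other points, and later failures do not involve the deleted point. Integrate the points in the order of deletion, and sum over the finitely many sequences. □

Let $I_0\subset I$ with $\#I_0=n$, and let $\varepsilon=e^{-J}$ with $J$ a positive integer. Let $\ell_j$, $j\in I_0$, be the Lagrange basis for the points in $I_0$. Let $\mathcal L$ consist of the evaluations at $y_i$ for $i\in I\setminus I_0$, together with the $n$ coefficient functionals multiplied by $\varepsilon$. Define
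$$\omega_j=\max_{L\in\mathcal L}|L(\ell_j)|\quad(j\in I_0),\qquad\omega_i=1\quad(i\in I\setminus I_0),\qquad\|u\|^2=\sum_{j\in I_0}\omega_j^2|u(y_j)|^2 .$$

Let $L$ be a linear combination of elements of $\mathcal L$ with constant coefficients, and put $c_j=L(\ell_j)$. Then $L(u)=\sum_jc_ju(y_j)$ on $\mathbb P_\Lambda$. In particular,
$$\varepsilon[u]\lesssim\|u\|,\qquad\omega_i|u(y_i)|\lesssim\|u\|\quad(i\in I).\tag{9}$$
Since $L$ does not depend on the points in $I_0$, differentiation gives
$$c_j\,\partial_qu(y_j)=-\sum_{i\in I_0}\frac{\partial c_i}{\partial y_j^q}\,u(y_i),\qquad j\in I_0.\tag{10}$$

Let $u_\alpha\in\mathbb P_\Lambda$ be the monic polynomial of least norm with leading exponent $\alpha$. These are the Gram–Schmidt polynomials. If $W_{I_0}$ denotes the rows of $W$ in $I_0$, then
$$\prod_{\alpha\in\Lambda}\|u_\alpha\|=|\det W_{I_0}|\prod_{j\in I_0}\omega_j.\tag{11}$$

A *profile* is a function $g:\Lambda\to\{0,1/J,\dots,1\}$ that is nondecreasing in each variable and satisfies $g(\alpha^*)=1$. We say that the sample *has profile $g$*, relative to $(I,I_0,\varepsilon)$, if the following hold with $r=\varepsilon^{\kappa/b}$:

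- **(P1)** $\omega_i\lesssim1$ for $i\in I$.
- **(P2)** $\omega_i|u(y)|\lesssim\|u\|$ for $u\in\mathbb P_\Lambda$, $i\in I$ and $|y-y_i|\le r$.
- **(P3)** $\|u_\alpha\|\asymp\varepsilon^{g(\alpha)}$ for $\alpha\in\Lambda$.

The implied constants are fixed to be those produced by Lemma 6 below.

To obtain a profile, we move the sample by a generic symmetry of $\mathbb P_\Lambda$. Let $\xi\in\mathbb R^d$ and $\xi'\in\mathbb R^{d-1}$ have entries of modulus at most $1/(10d)$. Define
$$\text{TP}:\quad\Psi(y)=\Big(\frac{y^q}{1+\xi_qy^q}\Big)_{q\le d},\qquad\mu(y)=\prod_q(1+\xi_qy^q)^w,$$
$$\text{TD}:\quad\Psi(y)=\frac{\tilde y}{1+\xi\cdot\tilde y},\qquad\mu(y)=(1+\xi\cdot\tilde y)^w,\qquad\tilde y=y+(\xi',0)\,y^d .$$
The map $\Psi$ sends $\mathbb D^d$ into $2\mathbb D^d$. On a fixed neighborhood of the closure of $\mathbb D^d$, it is injective with bounded distortion, and $|\mu|\asymp1$. The operator $\mathcal Au=\mu\cdot(u\circ\Psi)$ is an automorphism of $\mathbb P_\Lambda$. Both $\mathcal A$ and $\mathcal A^{-1}$ are bounded uniformly in the parameters.

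**Lemma 6** *Let the points lie in $\mathbb D^d$, with all minors of $W$ nonzero. Suppose that $\sigma\le\varepsilon_0$, with $\varepsilon_0$ small, and that $I$ is $\varepsilon_0^{\kappa/b}$-stable with $\#I\ge n$. Then there are $I_0$ and $\varepsilon=e^{-J}\lesssim\varepsilon_0$ with the following property. For at least half of the parameters $(\xi,\xi')$, in Lebesgue measure, the sample $(\Psi(y_i))_i$ has a profile relative to $(I,I_0,\varepsilon)$.*

*Proof* Choose $I_0\subset I$ to maximize $|\det W_{I_0}|$. Then $|\ell_j(y_i)|\le1$ for $i\in I$. Choose $J$ so that $e^{-1}<\varepsilon\max_j[\ell_j]\le1$. Then $\varepsilon\lesssim\sigma$ and (P1) holds. For a maximizing $j$, the polynomial $v=\varepsilon\ell_j$ satisfies $[v]\asymp1$ and $\|v\|\le\varepsilon$.

For $L\in\mathcal L$, each $c_i$ is a constant multiple of a ratio of minors. Stability and (10) give $\|\partial_qu\|\lesssim\|u\|/r$. By Taylor's formula, translations by $O(r)$ are bounded operators for this norm. Together with (9), this proves (P2), also for balls of any radius $O(r)$.

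The Lagrange basis of the moved sample is $\mu(y_j)\mathcal A^{-1}\ell_j$. Its weights are therefore comparable to the original ones, and its norm is comparable to $\|\mathcal Au\|$. Thus (P1) and (P2) persist.

Let $\tilde u_\alpha\in\mathbb P_\Lambda$ minimize $\|\mathcal Au\|$ among monic polynomials with leading exponent $\alpha$, and put $N_\alpha=\|\mathcal A\tilde u_\alpha\|$. By (9) and (P1), $\varepsilon\lesssim N_\alpha\lesssim1$.

Write $v=\sum_\beta v_\beta y^\beta$, and let $\beta'$ denote the first $d-1$ entries of $\beta$. The coefficient of $y^{\alpha^*}$ in $\mathcal A^{-1}v$ is
$$\sum_\beta v_\beta(-\xi)^{w\mathbf 1-\beta}\quad\text{(TP)},\qquad\sum_\beta v_\beta(-\xi')^{\beta'}(-\xi_d)^{w-|\beta|_1}\quad\text{(TD)}.$$
By Lemma 1(i), its modulus is $\gtrsim1$ for three quarters of the parameters. For those parameters, $N_{\alpha^*}\lesssim\varepsilon$.

Next, $\partial_{\xi_q}\mathcal Ay^\beta$ equals $(w-\beta_q)\mathcal Ay^{\beta+e_q}$ for TP and $(w-|\beta|_1)\mathcal Ay^{\beta+e_q}$ for TD. The prefactor vanishes exactly when $\beta+e_q\notin\Lambda$. So if $\alpha+e_q\in\Lambda$, then $\partial_{\xi_q}(\mathcal A\tilde u_\alpha)$ is a positive integer multiple of $\mathcal Au$, for some monic $u\in\mathbb P_\Lambda$ with leading exponent $\alpha+e_q$.

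In a fixed orthonormal basis, the coordinates of $\mathcal A\tilde u_\alpha$ are rational functions of bounded degree in the real parameters. Apply Lemma 1(ii) to their numerators and denominators. For three quarters of the parameters, and for all such $\alpha$ and $q$, we obtain
$$N_{\alpha+e_q}\le\|\partial_{\xi_q}(\mathcal A\tilde u_\alpha)\|\lesssim N_\alpha .$$

For at least half of the parameters, the function $-J^{-1}\log N_\alpha$ is thus within $O(1/J)$ of a profile. To construct that profile, take the maximum over indices coordinatewise below $\alpha$, add $O(1/J)$, truncate to $[0,1]$, and round up. This proves (P3). □

### 3.4 The Probability of a Profile

We use the Ohsawa–Takegoshi theorem [17] in the following form, which is a case of [5, Theorem 1]. If $\varphi$ is plurisubharmonic on $\mathbb D\times\mathbb C^d$, then every entire $f_0$ with $\int|f_0|^2e^{-\varphi(0,\cdot)}<\infty$ has a holomorphic extension $\mathcal F$ such that $\mathcal F(0,\cdot)=f_0$ and
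$$\int_{\mathbb D\times\mathbb C^d}|\mathcal F|^2e^{-\varphi}\le\pi\int_{\mathbb C^d}|f_0|^2e^{-\varphi(0,\cdot)}.\tag{12}$$

**Lemma 7** *Let $v_j$ be finitely many monic polynomials with leading exponents $\alpha_j$. Let $0<\eta<1$, $0\le t_j\le t_{\max}$ and $B=\max_j\eta^{-t_j}|v_j|$. Let $\lambda>0$ and $\beta\in\mathbb N_0^d$. Suppose that $(\beta+\mathbf 1)/\lambda$ is interior to the convex hull of the $\alpha_j$, and write it as a convex combination $\sum\nu_j\alpha_j$. Then there is a monic $f$ with leading exponent $\beta$ such that*
$$\int_{\mathbb C^d}|f|^2B^{-2\lambda}\le C(1+|\log\eta|)^d\,\eta^{2\lambda\sum\nu_jt_j}.\tag{13}$$
*The constant depends only on $\chi,\beta,\lambda,t_{\max}$ and the $\alpha_j$. If $P'$ is $\Sigma$ or $[0,1]^d$ and all exponents of the $v_j$ lie in $NP'$, then all exponents of $f$ lie in $\lambda NP'$.*

*Proof* Write $\zeta^\chi y=(\zeta^{\chi_q}y^q)_q$. Each function $\zeta^{\chi\cdot\alpha_j}v_j(\zeta^{-\chi}y)$ is a polynomial in $(\zeta,y)$, equal to $y^{\alpha_j}$ at $\zeta=0$. Apply (12) with $f_0=y^\beta$ and
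$$\varphi(\zeta,y)=2\lambda\log\max_j\eta^{-t_j}\big|\zeta^{\chi\cdot\alpha_j}v_j(\zeta^{-\chi}y)\big|.$$

Put $x=(\beta+\mathbf 1)/\lambda$ and substitute $|y^q|=e^{-s_q}$. The integral on the right of (12) becomes
$$(2\pi)^d\int_{\mathbb R^d}\exp\Big(-2\lambda\max_j\big(t_j|\log\eta|+(x-\alpha_j)\cdot s\big)\Big)\,ds.$$
The maximum is at least $|\log\eta|\sum\nu_jt_j$. Since $x$ is an interior point, it is also at least a positive multiple of $|s|$. The integral is therefore bounded by the right-hand side of (13).

The weight is invariant under $(\zeta,y)\mapsto(e^{i\vartheta}\zeta,e^{i\vartheta\chi}y)$. Averaging $\mathcal F$ against $e^{-i\vartheta\chi\cdot\beta}$ preserves its restriction to $\zeta=0$ and does not increase its norm. Only monomials $\zeta^jy^\gamma$ with $j+\chi\cdot\gamma=\chi\cdot\beta$ survive. The average is thus $\zeta^{\chi\cdot\beta}f(\zeta^{-\chi}y)$, with $f$ monic.

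Since $e^{\varphi(\zeta,\zeta^\chi y)}\le B(y)^{2\lambda}$, the left-hand side of (12) is at least
$$\int_{\mathbb D}|\zeta|^{2\chi\cdot(\beta+\mathbf 1)}\ \int_{\mathbb C^d}|f|^2B^{-2\lambda}.$$
This proves (13).

Finally, $B$ is bounded by a multiple of $B_0=\max_{\alpha\in NP'}|y^\alpha|$. By Parseval's identity on tori, $\int|y^\gamma|^2B_0^{-2\lambda}<\infty$ for every exponent $\gamma$ of $f$. The substitution above shows that this forces $\gamma+\mathbf 1\in\lambda NP'$, and hence $\gamma\in\lambda NP'$. □

We apply the lemma in two situations: either $b=w$ and $P'=P$, or $b\le w$ and $P'=\Sigma$. Put $\Lambda'=bP'\cap\mathbb N_0^d$ and $n'=\#\Lambda'$. In both situations $\Lambda'$ is an initial segment of $\Lambda$, so $u_\alpha\in\mathbb P_{\Lambda'}$ for $\alpha\in\Lambda'$.

The *envelope* of a profile $g$ is the least concave function $G$ on $P'$ with $G(\alpha/b)\ge g(\alpha)$ for $\alpha\in\Lambda'$. It belongs to $\mathcal G(P')$. To check monotonicity, represent an interior point by an optimal convex combination of points $\alpha/b$. Some $\alpha$ of positive weight has $\alpha+e_q\in\Lambda'$, and moving weight from $\alpha$ to $\alpha+e_q$ does not lower the value.

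Fix an integer $h$ with $d+1<h\le b$, and put $l=h^3$ and $N=\lfloor b/h\rfloor$. Define
$$\mathcal B_j=\{\beta\in\mathbb N_0^d:(\beta+\mathbf 1)/j\in\operatorname{int}P'\},\qquad x_\gamma=\frac{\gamma+\mathbf 1}h+\frac{\mathbf 1}l\quad(\gamma\in\mathcal B_h).$$
For each $\alpha\in\Lambda'$, fix a decomposition $\alpha=\gamma_1+\dots+\gamma_N$ in which each $\gamma_j$ is obtained by rounding the coordinates of $\alpha/N$ up or down. If all $\gamma_j$ belong to $\mathcal B_h$, set
$$E_\alpha=\Big(\frac hN\sum_{j=1}^NG(x_{\gamma_j})-\frac bN\,G(\alpha/b)\Big)_+ ,$$
and otherwise set $E_\alpha=0$. Finally, let
$$E(G)=\sum_{\alpha\in\Lambda'}E_\alpha,\qquad\theta_h(G)=\max_{x\in l^{-1}\mathbb Z^d\cap\operatorname{int}P'}\frac{(G(x)-d\kappa/l)_+}{|x|_\infty}.$$

**Proposition 3** *Let the points be independent and uniform on $2\mathbb D^d$. Fix $I,I_0,\varepsilon$ and a profile $g$ with envelope $G$. The probability that the sample has profile $g$ is $\lessapprox\varepsilon^{2M/b}$, where*
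$$M=E(G)+(\#I-n)\,\theta_h(G)-\frac{n'd\kappa}{h^2}-C_h,\tag{14}$$
*and $C_h$ depends only on $d$ and $h$.*

*Proof* Put $\eta=\varepsilon^{1/b}$, so that $r=\eta^\kappa$.

*Step 1: reduction to low degree.* Suppose that the sample has profile $g$, and let $B=\max_{\alpha\in\Lambda'}\eta^{-bg(\alpha)}|u_\alpha|$. By (P2) and (P3), $B\lesssim1/\omega_i$ on the ball of radius $r$ about $y_i$. By (9), $B\lesssim\eta^{-b}$ on $\mathbb D^d$.

For $\beta\in\mathcal B_l$, put $t_\beta=l\,G((\beta+\mathbf 1)/l)$. Lemma 7 with $\lambda=l/b$ gives a monic $f_\beta$ with leading exponent $\beta$ and all exponents in $lP'$, such that $\int|f_\beta|^2B^{-2l/b}\lessapprox\eta^{2t_\beta}$. The mean value inequality and Cauchy's estimates yield
$$|f_\beta(y_i)|\lessapprox r^{-d}\,\omega_i^{-l/b}\,\eta^{t_\beta}\quad(i\in I),\qquad[f_\beta]\lessapprox\eta^{-l}.\tag{15}$$

Round the nonleading coefficients to the nearest points of $\eta^l(\mathbb Z+i\mathbb Z)$. By (P1), this preserves (15). The rounded family $(f_\beta)$ belongs to a deterministic list with $\lessapprox\eta^{-2C_h}$ members, where $C_h=2l(l+1)^{2d}$.

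We now fix one family from this list. It remains to estimate the probability that the sample has profile $g$ and satisfies (15) for that family.

*Step 2: the points in $I\setminus I_0$.* We claim that (15) confines each of these points to a deterministic set of volume $\lessapprox\eta^{2\theta_h(G)}$. This is trivial if $\theta_h(G)=0$. Otherwise, choose $x=(\beta+\mathbf 1)/l$ attaining $\theta_h(G)$, and put $j=l|x|_\infty$. Apply Lemma 7, with $\lambda=1/j$ and leading exponent $0$, to
$$B'=\max\Big\{\eta^{-(t_\beta-d\kappa)}\,|y^{j\mathbf 1-\beta}f_\beta|,\ \max_{\alpha\in\{0,2j\}^d}|y^\alpha|\Big\}.$$
The resulting monic polynomial is the constant $1$, so $\int(B')^{-2/j}\lessapprox\eta^{2\theta_h(G)}$. By (15), $B'(y_i)\lessapprox1$ for $i\in I\setminus I_0$. This proves the claim.

*Step 3: the points in $I_0$.* Put $B_1=\max_\beta\eta^{-t_\beta}|f_\beta|$. The convex hull of $\mathcal B_l$ contains $(l-d-1)P'$. For $\gamma\in\mathcal B_h$, the lattice point $h^2(\gamma+\mathbf 1)$ has positive coordinates and lies in $(l-h^2)P'$. It therefore belongs to $\mathcal B_l$ and is interior to that convex hull.

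Lemma 7 with $\lambda=1/h^2$ gives deterministic monic polynomials $p_\gamma$, with leading exponent $\gamma$ and all exponents in $hP'$, such that
$$\int|p_\gamma|^2B_1^{-2/h^2}\lessapprox\eta^{2hG(x_\gamma)}.$$
Consequently, the function
$$T=\max\Big\{1,\ B_1^{-1/h^2}\max_{\gamma\in\mathcal B_h}\eta^{-hG(x_\gamma)}|p_\gamma|\Big\}\qquad\text{satisfies}\qquad\int_{2\mathbb D^d}T^2\lessapprox1.\tag{16}$$

If $\alpha\in\Lambda'$ and $E_\alpha>0$, put $U_\alpha=p_{\gamma_1}\cdots p_{\gamma_N}$. For all other $\alpha\in\Lambda$, put $U_\alpha=u_\alpha$. Since $Nh\le b$, every $U_\alpha$ lies in $\mathbb P_\Lambda$. It is monic with leading exponent $\alpha$, so
$$\det(U_\alpha(y_i))_{i\in I_0,\,\alpha\in\Lambda}=\det W_{I_0}.$$

For the columns of the first kind, (15), (P1) and $G(\alpha/b)\ge g(\alpha)$ give
$$\omega_i|U_\alpha(y_i)|\lessapprox T(y_i)^N\,r^{-dN/h^2}\,\eta^{NE_\alpha}\,\varepsilon^{g(\alpha)}.$$
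There are at most $n'$ such columns. For the other columns, $\omega_i|U_\alpha(y_i)|\lesssim T(y_i)^N\varepsilon^{g(\alpha)}$.

Expand the weighted determinant and compare the result with (11) and (P3). Taking $N$th roots, we obtain
$$\prod_{i\in I_0}T(y_i)\gtrapprox\eta^{-E(G)+n'd\kappa/h^2}.$$
By (16), independence and Markov's inequality, this event has probability $\lessapprox\eta^{2(E(G)-n'd\kappa/h^2)}$.

The events in Steps 2 and 3 involve disjoint sets of points. Multiply their probabilities, and sum over the list from Step 1. □

Two further restrictions on profiles are needed when $k=o(n)$. Define
$$V(g)=\sum_{q=1}^dV_q(g),\qquad V_q(g)=\sum_{\alpha,\,\alpha+e_q\in\Lambda}\big(g(\alpha+e_q)-g(\alpha)\big).$$

**Lemma 8** *In the setting of Proposition 3, the following hold.*

*(i) The probability of having profile $g$ is $\lesssim\varepsilon^{V(g)/d}$.*

*(ii) If $\varepsilon$ is sufficiently small and some sample has profile $g$, then for $0<t<1$ and $\beta\in\Lambda$,*
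$$g(\beta)\ge1-t-\frac{d\kappa+1}b\qquad\text{whenever}\quad\frac{\beta+\mathbf 1}w\in\operatorname{int}\big((1-t)x^*+tP\big).\tag{17}$$

*Proof* (i) Given $n$ unit vectors in $\mathbb C^{\#\mathcal L}$, some linear form is nonzero on all of them. By compactness, it can be taken from a fixed finite set, with all $n$ values of modulus $\gtrsim1$. So one of finitely many fixed combinations $L$ of the elements of $\mathcal L$ satisfies $|c_j|\asymp\omega_j$ for all $j\in I_0$.

By (10), in the coordinates $c_ju(y_j)$ the operator $-\partial_q$ has the matrix
$$\mathcal J=\big(\partial\log c_i/\partial y_j^q\big)_{j,i\in I_0}.$$
In the orthonormal basis $u_\alpha/\|u_\alpha\|$, the submatrix of $\partial_q$ with rows $\alpha$ and columns $\alpha+e_q$ is triangular. By (P3), its determinant has modulus $\gtrsim\varepsilon^{-V_q(g)}$. The two coordinate systems give comparable norms, so some minor of $\mathcal J$ has modulus $\gtrsim\varepsilon^{-V_q(g)}$.

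It suffices to show that every minor $\mathcal J_0$ has $\mathbb E|\mathcal J_0|\lesssim1$, and then to choose $q$ with $V_q(g)\ge V(g)/d$. Rescale each $c_i$ by a constant so that its numerator and denominator have coefficient norm $1$. This does not change $\mathcal J$. Let $\Theta=\prod(1+\log^2|c_i|)$, where the product runs over the columns of the minor. By Lemma 1(i), $\mathbb E\Theta\lesssim1$.

Fix the variables that are not differentiated in $\mathcal J_0$. The remaining map to the relevant $c_i$ is rational of bounded degree, so it has boundedly many nondegenerate preimages by Bézout's theorem. Since $|z|^{-2}(1+\log^2|z|)^{-1}$ is integrable on $\mathbb C$, a change of variables gives $\mathbb E[|\mathcal J_0|^2/\Theta]\lesssim1$. The Cauchy–Schwarz inequality completes the proof of (i).

(ii) Apply Lemma 7 to all the $u_\alpha$, with $\eta=\varepsilon$, $t_\alpha=g(\alpha)$ and $\lambda=1$. Represent $\beta+\mathbf 1$ by a convex combination with weight at least $1-t$ on $\alpha^*$. As in (15), the resulting monic $f\in\mathbb P_\Lambda$ satisfies $\|f\|\lessapprox r^{-d}\varepsilon^{1-t}$. Now use $\|u_\beta\|\le\|f\|$ and (P3). □

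The last lemma connects (14) with the variational problem (2).

**Lemma 9** *Let $h\to\infty$, with $\kappa$ fixed and $b\ge h^3$, and let $G_h\in\mathcal G(P')$. Along a subsequence, $G_h$ converges locally uniformly in $\operatorname{int}P'$ to some $G\in\mathcal G(P')$, and*
$$\liminf\theta_h(G_h)\ge\theta(G),\qquad\liminf\frac{E(G_h)}{n'}\ge H(G).$$
*If all the $G_h$ equal $1$ at a given vertex, then so does $G$.*

*Proof* Bounded sequences of concave functions have locally uniformly convergent subsequences. A bounded concave function on the interior of a polytope extends continuously to the polytope. For both facts see [18, Sect. 10]. If $G_h(x^*)=1$, the inequality $G_h((1-t)x^*+tx)\ge1-t$ passes to the limit, and so $G(x^*)=1$. The bound for $\theta$ follows by approximating any interior point by grid points.

Let $x$ be an interior point at which $G$ is differentiable. Supergradients of $G_h$ at points tending to $x$ converge to $\nabla G(x)$ [18, Theorem 24.5]. Put $\alpha=\lfloor bx\rfloor$. For large $h$, all the $\gamma_j$ belong to $\mathcal B_h$, and
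$$x_{\gamma_j}-\frac\alpha b=O(h^{-1}),\qquad\frac1N\sum_jx_{\gamma_j}-\frac\alpha b=\frac{\mathbf 1}h+O(h^{-2}),\qquad\frac bN=h+O(h^{-1}).$$
It follows that $E_\alpha\to\mathbf 1\cdot\nabla G(x)$. Since $E_\alpha\ge0$ and $n'\sim b^d|P'|$, Fatou's lemma gives the bound for $H$. □

### 3.5 Proof of Theorem 1

By passing to subsequences, it suffices to consider a sequence of pairs $(m,w)$ with $k\to\infty$ and $m/n\to c\in[1,\infty]$.

Proposition 2 with $G(x)=x_d$ gives $\tau\le m/w$. Together with Lemma 2 and (5), this settles $c=\infty$.

Assume now that $c<\infty$, so that $w\to\infty$. If $c>1$, let $\tau_*=(n/w)\Phi(c)$. If $c=1$, let $\tau_*$ be the main term in (4). We show that $\tau/\tau_*\to1$.

*Upper bound.* Let $c>1$, and take $G$ as in (2) with $\theta(G)<\infty$. Apply the minimax theorem to $G(x)-s\cdot x$, for $x\in P$ and $s\in\mathbb R_+^d$ with $|s|_1=\theta(G)$. It gives such an $s$ with $G(x)\le s\cdot x$ on $P$.

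Let $G_j$ be the minimum of $1$, $s\cdot x$, and supporting affine functions of $G$ at the first $j$ points of a dense sequence in $\operatorname{int}P$. Then $G_j$ decreases to $G$ on $P$. Since $H$ is a boundary integral, $H(G_j)\to H(G)$. Proposition 2 gives
$$\limsup\frac{\tau w}n\le(c-1)\theta(G)+H(G_j).$$
Letting $j\to\infty$ and minimizing over $G$ yields $\limsup\tau/\tau_*\le1$.

If $c=1$, put $a=(d!\,k/(d-1))^{1/d}=o(w)$. Proposition 2 with $G(x)=\min\{1,w|x|_1/a\}$ gives
$$\tau\le\frac da\big(k+1+\#\{\alpha:|\alpha|_1<a\}\big)=(1+o(1))\,\tau_*.$$

*Lower bound.* If $c>1$, take $b=w$ and $P'=P$. If $c=1$, fix a large number $R$, and take $b=\lfloor Rk^{1/d}\rfloor$ and $P'=\Sigma$. In both cases $b\to\infty$ and $k/n'\to c'-1$, where $c'=c$ or $c'=1+d!/R^d$, respectively.

Fix $\delta\in(0,1)$. Since $\tau_*=O(k/b)$, we can fix $\kappa$ so that $\kappa\delta k/b\ge\tau_*$ along the sequence.

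If $c>1$, call every profile *admissible*. If $c=1$, call a profile admissible when it satisfies (17) and $V(g)\le2d\tau_*$. For fixed $h$, let $M_*$ be the infimum of (14) over all admissible profiles and all $J$, with $\#I-n$ replaced by $(1-\delta)k$.

Fix $(m,w)$ for the moment, and let $0<p<\min\{\tau_*,M_*/b\}$. For small $\varepsilon$, Proposition 3 and Lemma 8 show that every profile has probability $\lessapprox\varepsilon^{2p}$ when $\#I\ge m-\delta k$. For each $J$ there are at most $(J+1)^n$ profiles. Moreover, $\Psi$ maps the uniform law on $\mathbb D^d$ to a law with bounded density on $2\mathbb D^d$.

Apply Lemmas 5 and 6, average over $(\xi,\xi')$, and sum over $I$, $I_0$, $g$ and $e^{-J}\lesssim\varepsilon_0$. For points uniform on $\mathbb D^d$, this gives
$$\Pr(\sigma\le\varepsilon_0)\lesssim\varepsilon_0^{2p}\,|\log\varepsilon_0|^C.$$
Lemma 3 therefore implies
$$\tau\ge\min\{\tau_*,\ M_*/b\}.\tag{18}$$

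Let $\mu_h=\liminf M_*/n'$ along the sequence of pairs $(m,w)$. For each $h$, choose an admissible envelope $G_h$ that realizes $\mu_h$ to within $1/h$. We may choose it arbitrarily far along the sequence, so that $b\ge h^3$ and $C_h/n'\le1/h$. Lemma 9 gives a limit $G$ of a subsequence of these envelopes such that
$$\limsup_{h\to\infty}\mu_h\ge(1-\delta)F_{c'}(G).\tag{19}$$

If $c>1$, then $G(x^*)=1$, so $F_c(G)\ge\Phi(c)$. By (18) and (19), $\liminf\tau/\tau_*\ge1-\delta$.

If $c=1$, we need a lower bound for the mean of $G$. For an admissible $g$, let $\hat g(x)=g(\lfloor x\rfloor)$ on $wP$, and let $\bar g$ be its mean. The total variation of $\hat g$ is at most $V(g)$. The scale-invariant Sobolev–Poincaré inequality [2, Sect. 3.4] gives
$$\|\hat g-\bar g\|_{L^{d/(d-1)}(wP)}\le C_dV(g)\le C_d'k^{1-1/d}.\tag{20}$$
Since $k=o(w^d)$, the mean of $|\hat g-\bar g|$ over $wP$ tends to zero. For each fixed $t$, (17) shows that $\hat g\ge1-t-o(1)$ on a fraction $t^d-o(1)$ of $wP$. Hence $\bar g\to1$, uniformly over admissible profiles.

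Now apply (20) and Hölder's inequality on $b\Sigma$. The mean of $\hat g$ there is at least $1-C_d''R^{1-d}-o(1)$. The envelope dominates $\hat g(b\,\cdot)$, so the mean of the limit $G$ over $\Sigma$ is at least $1-C_d''R^{1-d}$.

Use (6) with $(d-1)a^d=d!/R^d$, and note that $(n'/b)\,d^2a^{d-1}\sim\tau_*$. Then (18) and (19) give
$$\liminf\tau/\tau_*\ge(1-\delta)(1-C_d''R^{1-d}).$$
Let $\delta\to0$ and $R\to\infty$. We have now proved (4), and by continuity of $\Phi$ we have proved (3) when $c>1$.

It remains to deduce (3) when $c=1$. Given $c_j\downarrow1$, choose pairs $(m,w)$ so large that $k\to\infty$, $k/n\sim c_j-1$ and $\tau w/n\sim\Phi(c_j)$. Comparison with (4) gives
$$\Phi(c)\sim\frac{d^2}{(d!\,|P|)^{1/d}}\left(\frac{c-1}{d-1}\right)^{1-1/d}\qquad\text{as }c\downarrow1.$$
Since $n\sim w^d|P|$, formulas (3) and (4) agree when $k=o(n)$. □

## 4 Explicit Values of the Moment Exponent

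### 4.1 Total Degree Spaces

The function $d^2a^{d-1}-1-(d-1)a^d$ is increasing on $[0,1]$ and changes sign there. Let $a_d$ be its zero, and put $c_d=1+(d-1)a_d^d$. For example,
$$c_2=8-4\sqrt3\approx1.072,\qquad c_3\approx1.084,\qquad c_4\approx1.083 .$$

**Theorem 2** *For the TD spaces with $d\ge2$,*
$$\Phi(c)=\begin{cases}d^2\left(\dfrac{c-1}{d-1}\right)^{1-1/d},&1<c\le c_d,\\[2mm] c,&c\ge c_d.\end{cases}$$

*Proof* Let $c=1+(d-1)a^d$ with $0<a\le1$. The functions $x_d$ and $\min\{1,|x|_1/a\}$ give $F_c=c$ and $F_c=d^2a^{d-1}$, respectively. By (7), the smaller value is optimal. This covers $c\le d$. For $c>d$, the bound $\theta\ge1$ gives $\Phi(c)\ge\Phi(d)+c-d=c$, and (5) gives equality. □

Through Proposition 2, the first minimizer corresponds to a sample close to a hyperplane. The second corresponds to a cluster of about $dk/(d-1)$ points.

### 4.2 Tensor Product Spaces

**Theorem 3** *For the TP spaces with $d=2$,*
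$$\Phi(c)=\begin{cases}\sqrt{8(c-1)},&1<c\le9/8,\\ c-1/8,&c\ge9/8.\end{cases}$$
*For each $c>1$, the value $\Phi(c)$ is nonincreasing in $d$, and it tends to $\min\{2(c-1),\,c-\frac12\}$ as $d\to\infty$.*

*Proof* Let $d=2$. Symmetrizing $G$ in its two variables preserves $H$ and does not increase $\theta$. We may thus assume that $G$ is symmetric, with $\theta=\theta(G)$ finite. Put $z=G(1,0)$. Then
$$G(t,0)\le G(t/2,t/2)\le\theta t/2,\qquad G(t,0)\le z,\qquad G(1,t)\ge z+(1-z)t.$$
Since $H(G)=2\int_0^1(G(1,t)-G(t,0))\,dt$, we obtain
$$F_c(G)\ge1-z+\frac{2z^2}\theta+(c-1)\theta.$$
For $c\le9/8$, this is at least $1-z+z\sqrt{8(c-1)}\ge\sqrt{8(c-1)}$. For $c\ge9/8$, the inequalities $2z^2/\theta+\theta/8\ge z$ and $\theta\ge1$ give $F_c(G)\ge c-1/8$. The two bounds are attained, respectively, by
$$\min\Big\{1,\frac{x_1+x_2}{\sqrt{2(c-1)}}\Big\}\qquad\text{and}\qquad\min\Big\{\frac{x_1+x_2}2,\ \frac{1+3x_1}4,\ \frac{1+3x_2}4\Big\}.\tag{21}$$

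Monotonicity in $d$ follows by ignoring a variable. In any dimension, concavity gives $1\le G(x)+\sum_q\partial_qG(x)$ almost everywhere. Hence $H(G)\ge1-G(\mathbf 1/2)\ge1-\theta/2$, and
$$F_c(G)\ge(c-1)\theta+(1-\theta/2)_+\ge\min\{2(c-1),\ c-\tfrac12\}.$$
Conversely, take
$$G(x)=\min\Big\{\frac{\vartheta|x|_1}d,\ 1-\lambda+\lambda\min_qx_q\Big\},$$
with $(\vartheta,\lambda)=(2+\delta,0)$ or $(1,\frac12+\delta)$ and $\delta>0$ small. By the law of large numbers, the second term is active on a fraction of the cube tending to $1$. Thus $F_c(G)\le(c-1)\vartheta+\lambda+o(1)$ as $d\to\infty$. Let $\delta\to0$. □

The second function in (21) describes a sample with two length scales. About $m-n/2$ points lie within $O(r^{1/2})$ of one point. About $n/4$ further points lie within $O(r^{3/4})$ of each coordinate line through that point. This arrangement gives $\sigma\lesssim r^w$ with probability at least of order $r^{m-n/8+o(n)}$, compared with $r^m$ for the hyperplane construction.

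### 4.3 Comparison with the Numerical Tests

The tests in [15] record $\operatorname{cond}(D^TD)$. By Proposition 1, its moments are finite below order $\tau/2$ and infinite above it.

For $d=1$, Proposition 2 gives $\tau\le m/w$. With $m=2n$ and $w\ge2$, the second moment is therefore infinite, and the sample standard deviation cannot settle as repetitions are added.

For $d\ge2$ and fixed $c>1$, Theorem 1 shows that the number of finite moments grows like $\frac12\Phi(c)\,|P|\,w^{d-1}$. This is consistent with the lower variability reported in several variables. For $d=2$, the smallest ratio tested, $c=1.1$, lies above the TD transition and below the TP transition.

## 5 Conclusions

For TD and TP spaces in a fixed dimension $d\ge2$, under Assumption 1, we have determined the moment exponent of the discrete $L^2$ projection up to a factor $1+o(1)$ whenever $m-n\to\infty$. For a given sample size, a bound on $\sqrt S$ that holds with probability $1-\alpha$ can grow like $\alpha^{-1/p}$ as $\alpha\to0$ for every $p<\tau$, and for no $p>\tau$.

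The results concern the exponent only. The constants in the tail estimates depend on $m$ and $w$, so they do not imply that typical samples are well conditioned under a linear rule. For TP spaces with $d\ge3$, we have not solved the variational problem in closed form. Hyperbolic crosses are not covered, since they lack the symmetries used in Lemma 6.
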